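# Non-Exchangeable Conformal Risk Control with Unknown Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal methods control the risk on non-exchangeable data up to a gap. This gap is small only if the weights, which must be fixed in advance, suit the unknown distribution. We show that a single rule can compete with all weights at once, whatever their shape. Take any polynomial-size library of ways to match data points, such as all time lags. Under every joint distribution, the excess risk of our rule is at most $O(\log n)$ times the averaged gap plus the sampling error of the best mixture of matchings. On exchangeable data the rule is exactly valid and, with high probability, returns the standard conformal threshold. For commuting libraries and independent data, a second rule learns the weights and attains a two-sided, training-conditional bound. The factor $\log n$ is optimal. For translations in time or space, the factor on the gap can be made constant and signed weights are allowed, at a polylogarithmic factor on the sampling error. The results rest on a new maximal inequality: applying a weighting scheme a few times in succession makes its noise small simultaneously for all schemes.

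## 1 Introduction

Conformal prediction (Vovk et al., 2005) and conformal risk control (CRC; Angelopoulos et al., 2024) calibrate a black-box model so that its expected loss on a test point is at most $\alpha$. Both require **exchangeable** data. Barber et al. (2023) and Farinhas et al. (2024) removed this requirement by weighting the calibration points. Their guarantee is $\alpha$ plus a **gap**, which is a weighted average of total variation distances.

This leaves open how to choose the weights, since the distances are unknown. Adaptive methods such as that of Han et al. (2024) select the length of a recent window. However, the relevant points need not be the recent ones. If two distributions merely alternate, every window has a constant gap. Searching over all weights looks hopeless: even for i.i.d. data, the weights supported on the largest half of the losses have effective sample size $n/2$ and a constant error.

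We show that the search is possible if weights are regarded as a recipe that could be applied at any index, and not only at the test point. Throughout, there are $n\ge 8$ calibration points and the test point has index $N=n+1$.

**Definition 1 (Weighting scheme).** A *library* is a nonempty set $\Pi$ of permutations of $[N]$. A *scheme* is a probability vector $w$ on $\Pi$. It defines the matrix
$$W_{ij}=\sum_{\pi\in\Pi}w_\pi\mathbf 1\{\pi(i)=j\},$$
whose $i$-th row contains the weights used to predict at index $i$.

For time series, $\Pi$ consists of lags $i\mapsto i-a \pmod N$. If all $n$ lags are included, every normalized weight vector on the calibration points is the last row of a scheme.

Our main contributions are the following (see also Table 1).

- Theorem 1 gives one rule that competes with every scheme, under every joint distribution. On exchangeable data it coincides with CRC with high probability.
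- Theorem 2 learns the weights and also bounds conservativeness under drift.
- Theorem 3 shows that the price $\log n$ is optimal, and that the main qualifications in Theorems 1 and 2 cannot simply be dropped.

**Table 1:** Guarantees at a fixed test point.

| Method | Competes with | Data | Bound on the risk |
|---|---|---|---|
| Barber et al. (2023), Farinhas et al. (2024) | one prespecified weight vector | arbitrary | upper |
| Han et al. (2024) | all recent windows | independent | two-sided |
| **Theorem 1** | all schemes, any library | arbitrary | upper |
| **Theorem 2** | all schemes, commuting library | independent, or arbitrary with a finite threshold grid | two-sided |

## 2 Background

### 2.1 Conformal risk control

Let $\Lambda\subset\mathbb R$ be compact, with largest element $\lambda_{\max}$. Data point $i$ has a loss curve $L_i:\Lambda\to[0,1]$ that is nonincreasing and right-continuous. We assume $L_i(\lambda_{\max})=0$, which can be arranged by adding an option to abstain. Other bounded losses can be rescaled. Fix $\alpha\in[n^{-2},1)$, write $\bar L=\frac1n\sum_{i\le n}L_i$, and set
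$$\lambda_{\rm CRC}(\alpha)=\min\Big\{\lambda:\frac{n\bar L(\lambda)+1}{n+1}\le\alpha\Big\},$$
with $\min\emptyset=\lambda_{\max}$. Note that $\bar L(\lambda_{\rm CRC}(\alpha))\le\alpha$. If $L=(L_1,\dots,L_N)$ is exchangeable, then $\mathbb E[L_N(\lambda_{\rm CRC}(\alpha))]\le\alpha$ (Angelopoulos et al., 2024). Both facts hold at every level $\alpha\ge0$.

### 2.2 Risk control with fixed weights

Let $L^{ij}$ be $L$ with entries $i$ and $j$ swapped, and let $d_{ij}=d_{\rm TV}(L,L^{ij})$. This is at most the corresponding distance for the underlying data. For fixed $u_1,\dots,u_n\in[0,1]$, Farinhas et al. (2024) show that a weighted version of CRC has risk at most
$$\alpha+\frac{\sum_i u_id_{Ni}}{1+\sum_iu_i}.$$
Accordingly, we define the **gap at index $i$** and the **sampling error** of a scheme by
$$\gamma_i(w)=\sum_jW_{ij}d_{ij},\qquad \sigma(w)=\max_i\Big(\sum_jW_{ij}^2\Big)^{1/2}.$$
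Up to normalization, $\gamma_N(w)$ is their gap. The quantity $\sigma(w)^{-2}$ is an effective sample size. For lags, $\sigma(w)=\|w\|_2$.

## 3 Risk control with unknown weights

Our rules apply each scheme $r$ times in succession. We treat two settings in parallel.

- **Setting I.** The library is arbitrary. Put $r=\lceil\log_2N\rceil$, $\ell=\sqrt{\log n\,\log(n|\Pi|)}$ and $M=1$.
- **Setting II.** The set $[N]$ is identified with an abelian group, and $\Pi$ consists of translations $i\mapsto i-a$. This includes time series and spatial grids. Put $r=4$ and $\ell=\log^{5/2}n$. Fix $M\ge1$ and allow all *signed* schemes with $\sum_\pi w_\pi=1$ and $\|w\|_1\le M$.

When $M=1$, the schemes are exactly those of Definition 1. Let $Q=M^r$ and $\kappa=(C_1+8)Q\ell$, where $C_1$ is the universal constant of Lemma 1 below. Write $L^0(\lambda)=(L_1(\lambda),\dots,L_n(\lambda),0)$ for the observed losses.

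Our first rule takes $M=1$ and returns
$$\hat\lambda=\min\Big\{\lambda\ge\lambda_{\rm CRC}(\alpha):\ \big(W^rL^0(\lambda)\big)_N\le\alpha+\kappa\,\sigma(w)\ \text{ for every scheme }w\Big\}.\tag{1}$$
The minimum exists by right-continuity, since $\lambda_{\max}$ is feasible. The guarantee involves the **averaged gap**
$$\Gamma(w)=\frac1r\sum_{j=0}^{r-1}\big(W^j\gamma(w)\big)_N\ \le\ \max_i\gamma_i(w).$$
It averages the gap over the test point and the indices that the scheme draws on. Because $W$ is doubly stochastic, $\Gamma(w)$ and $\gamma_N(w)$ have the same mean if $N$ is replaced by a uniformly random index.

### 3.1 Formal guarantees

Call a random vector $\xi\in\mathbb R^N$ *subgaussian* if $\mathbb E e^{\langle a,\xi\rangle}\le e^{\|a\|_2^2/2}$ for all $a$. Define the seminorm
$$\|x\|_*=\sup_w\frac{\|W^rx\|_\infty}{\sigma(w)},$$
where the supremum runs over all schemes. With $r=1$ and all lags, a vector of random signs would have $\|\xi\|_*$ of order $\sqrt n$. The next lemma, proved in App. A, shows that iteration removes this overfitting.

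**Lemma 1.** There is a universal constant $C_1>0$ such that, in both settings, every subgaussian $\xi$ satisfies
$$\mathbb E\exp(\|\xi\|_*/Q)\le\exp(C_1\ell).$$

Our main result follows; the proof is in App. B.

**Theorem 1 (Risk control with unknown weights).** In either setting, with $M=1$, the rule (1) has the following properties.

(a) For every joint distribution of the data,
$$\mathbb E[L_N(\hat\lambda)]\le\alpha+\inf_w\big\{2r\,\Gamma(w)+(\kappa+2)\,\sigma(w)\big\}.$$

(b) If the data are exchangeable, then $\mathbb E[L_N(\hat\lambda)]\le\alpha$, and $\hat\lambda=\lambda_{\rm CRC}(\alpha)$ with probability at least $1-n^{-2}$.

For a library of polynomial size, Setting I bounds the excess risk by
$$O(\log n)\,\inf_w\{\Gamma(w)+\sigma(w)\}.\tag{2}$$
For translations, Setting II bounds it by $\inf_w\{8\Gamma(w)+O(\log^{5/2}n)\|w\|_2\}$.

### 3.2 How to learn the weights

The rule (1) can only raise the CRC threshold, so it can be very conservative when past losses were higher than present ones. We now give a rule that moves in both directions. Assume that the elements of $\Pi$ commute, as they do in Setting II.

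Let $R_i(\lambda)=\mathbb E[L_i(\lambda)\mid L_1,\dots,L_{i-1}]$. Thus $R_N$ is the test risk given the calibration losses. Let $\mathcal I$ be the set of indices reachable from $N$ by at most $2r-1$ maps of $\Pi$, and define
$$\Delta(w)=\max_{i\in\mathcal I}\ \sup_\lambda\big|R_i(\lambda)-(WR(\lambda))_i\big|.$$
For independent data and nonnegative $w$, we have $\Delta(w)\le\max_{i\in\mathcal I}\gamma_i(w)$. It can be much smaller, because errors of opposite signs cancel. If $\Pi$ consists of lags up to $n/(2r)$, no wrap-around enters this definition.

We select a scheme by the comparison principle of Goldenshluger and Lepski (2008, 2011). Write $U_w=W^r$ and $q(w)=2Q\kappa\sigma(w)$, and put
$$B(w)=\sup_{v,\lambda}\Big[\big|\big(U_v(I-U_w)L^0(\lambda)\big)_N\big|-q(v)\Big]_+,$$
where $v$ ranges over all schemes. Let $\hat w$ be a measurable minimizer of the continuous function $B+q$. Define
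$$\hat R(\lambda)=\big(U_{\hat w}L^0(\lambda)\big)_N,\qquad\tau=5Q\kappa\min_w\sigma(w),$$
$$\tilde\lambda=\begin{cases}\lambda_{\rm CRC}(\alpha-n^{-2})&\text{if }\sup_\lambda|\hat R(\lambda)-\bar L(\lambda)|\le\tau,\\ \min\{\lambda:\hat R(\lambda)\le\alpha\}&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 2 (Two-sided control).** Let $\Pi$ commute, and set
$$\mathcal E=\inf_w\big\{3rQ^2\Delta(w)+5Q\kappa\,\sigma(w)\big\}.$$

(a) Suppose that the data are independent, or that they are arbitrary and $|\Lambda|\le n^5$. With probability at least $1-n^{-2}$,
$$R_N(\tilde\lambda)\le\alpha+2\mathcal E,\qquad R_N(\lambda)\ge\alpha-3\mathcal E\ \text{ for all }\lambda<\tilde\lambda.$$

(b) If the data are exchangeable, then $\mathbb E[L_N(\tilde\lambda)]\le\alpha$, and $\tilde\lambda=\lambda_{\rm CRC}(\alpha-n^{-2})$ with probability at least $1-n^{-2}$.

The proof is in App. C.

### 3.3 What cannot be improved

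Consider the miscoverage loss $L_i(\lambda)=\mathbf 1\{S_i>\lambda\}$, with scores in $\Lambda=[0,1]$. To exclude trivially safe rules, call a possibly randomized rule $\lambda^\circ$ *efficient* if
$$\mathbb E\big[(\lambda^\circ-(1-\alpha))_+^2\big]\le1/n\quad\text{for i.i.d. uniform scores.}$$
For such scores, $1-\lambda_{\rm CRC}(\alpha)$ has law $\mathrm{Beta}(j,N-j)$ with $j=\lfloor\alpha N\rfloor$. Its mean is within $1/N$ of $\alpha$ and its variance is at most $1/(4n)$. Hence CRC and, by part (b) of each theorem, both of our rules are efficient for large $n$.

**Theorem 3 (Lower bounds).** There is a universal $c>0$ such that the following holds for each $\alpha\in(0,1/2]$ and all sufficiently large $n$.

(a) Let $N=2^b$ and let $\Pi$ be the translations of $\mathbb F_2^b$. For every efficient rule, there are independent scores and a scheme with $\gamma_i(w)=0$ for all $i$, such that the risk is at least $\alpha+c\alpha\,\sigma(w)\log n$.

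For the remaining parts, use Setting II with $M=1$ and the lags $1,\dots,m$, where $m=\lfloor n/8\rfloor$.

(b) For every efficient rule, there are independent scores and a scheme with $\Gamma(w)=\Delta(w)=0$, such that the risk is at least $\alpha+c\alpha\,\sigma(w)\sqrt{\log n}$.

(c) For every efficient rule, there are independent scores and a scheme with $\gamma_N(w)=0$ and $\sigma(w)\le2/\sqrt m$, such that the risk is at least $2\alpha-3/\sqrt n$.

(d) No rule satisfies the conclusions of both Theorem 1(a) and Theorem 2(a) for all independent scores.

The proof is in App. D. By (a), the factor $\log n$ in (2) is optimal over libraries of polynomial size. By (c), the averaged gap cannot be replaced by the gap at the test point alone. By (d), two different rules are needed.

## 4 Examples

In §4.1 and §4.2 we use Setting II with lags up to $m=\lfloor n/8\rfloor$. The notation $\tilde O$ hides powers of $\log n$.

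### 4.1 Drift with an unknown profile

Suppose that $d_{t,t-a}\le\phi(a)$ for all $t>m$ and $a\le m$, where $\phi$ is arbitrary and unknown. A user who knew $\phi$ could pick weights with gap $\sum_aw_a\phi(a)$ and sampling error $\|w\|_2$. Without knowing it, the rule (1) has excess risk at most
$$\inf_w\Big\{8\sum_aw_a\phi(a)+(\kappa+2)\|w\|_2\Big\}.$$
For independent data, the rule (3) has a two-sided bound of the same order.

In particular, if any $k$ lags have $\phi(a)\le\epsilon$, the error is $O(\epsilon)+\tilde O(k^{-1/2})$, wherever those lags lie. Lipschitz drift, $\phi(a)=\epsilon a$, gives $\tilde O(\epsilon^{1/3}+n^{-1/2})$.

Theorem 1 also covers changepoints. Suppose the data are independent and the last $k+1$ points are identically distributed, with $4\le k\le n/2$. The uniform scheme on the first $\lfloor k/4\rfloor$ lags has $\Gamma=0$, so the excess risk is $\tilde O(k^{-1/2})$.

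### 4.2 Cycles with unknown frequencies

Let the data be independent with $R_t(\lambda)=f_\lambda(t\omega)$. Here $\omega\in\mathbb R^b$ is unknown, and each $f_\lambda$ is an unknown $\mathbb Z^b$-periodic function. Assume smoothness $\beta>0$: for some integer $p\ge\beta$, all $p$-th differences of $f_\lambda$ with step $h$ are at most $K\|h\|_\infty^\beta$ in absolute value. Take any fixed $M\ge2^p-1$.

Split the torus into cubes of side $\epsilon$, with $1/\epsilon$ an integer. One cube contains $a\omega$ for at least $\epsilon^bm/p$ integers $a\in[0,m/p]$. Subtracting the smallest of them from the others gives a set $A\subset[1,m/p]$ with $|A|\ge\epsilon^bm/p-1$, such that $a\omega$ is within $\epsilon$ of $\mathbb Z^b$ for all $a\in A$. The signed scheme
$$w=\sum_{j=1}^p(-1)^{j+1}\binom pj\,\mathrm{Unif}\{ja:a\in A\}$$
has $\Delta(w)\le K\epsilon^\beta$ and $\sigma(w)\le2^p|A|^{-1/2}$. Taking $\epsilon\asymp n^{-1/(2\beta+b)}$ gives
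$$\mathcal E=\tilde O\big(n^{-\beta/(2\beta+b)}\big),\quad\text{uniformly in }\omega.$$
This is the usual rate for nonparametric regression on $b$ observed covariates. The rule is not told $\omega$, $b$, $\beta$ or $K$, and it remains exactly valid on exchangeable data.

### 4.3 Similarity between inputs

Suppose the pairs $(X_i,Y_i)$ are i.i.d., and polynomially many regular similarity graphs are built on the inputs, for instance from different embeddings. By König's theorem, each $k$-regular directed graph is a union of $k$ permutations. Let $\Pi$ collect all of these, and apply Theorem 1 in Setting I conditionally on $X_1,\dots,X_N$.

The excess risk *given the inputs* is then bounded by (2). If $P_x$ is the law of the loss curve at input $x$, the conditional distances satisfy $d_{ij}\le2d_{\rm TV}(P_{X_i},P_{X_j})$ (Barber et al., 2023, Lemma 1). The marginal risk is still at most $\alpha$, because $\hat\lambda\ge\lambda_{\rm CRC}(\alpha)$.

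## 5 Related work

The swap argument in App. B is that of Barber et al. (2023) and Farinhas et al. (2024). The latter also derive weights by maximum entropy, given the distances or bounds on them.

Mazzetto and Upfal (2023) and Han et al. (2024) adapt to unknown drift by selecting a window. The bound of Han et al. is two-sided after a changepoint, which Theorem 2 does not cover. The example behind Theorem 3(d) shows that these two guarantees are incompatible. Other work studies rolling windows under local stationarity (Halkiewicz, 2026), cumulative guarantees (Gibbs and Candès, 2021; Liang et al., 2026), and unweighted calibration under temporal dependence (Barber and Pananjady, 2025). To our knowledge, none of these methods competes with weights of arbitrary shape.

In signal denoising, Juditsky and Nemirovski (2009) and Harchaoui et al. (2015) compete with unknown filters by convolving a filter with itself, an idea we borrow. They place no bound on $\|w\|_1$, and their pointwise price is polynomial in $\sqrt n\|w\|_2$. The selection step in §3.2 is due to Goldenshluger and Lepski. Lemma 1 is what allows it to run over all schemes.

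The proof of Lemma 1 in Setting I adapts the random subset sums of Erdős and Rényi (1965). In Setting II it uses Maurey's sampling method (Pisier, 1981). Alon and Pham (2025) cover sumsets by sampling either characters or group elements, and Chae and Lee (2026) study iterated sumsets. We combine the two kinds of sampling to cover fourth convolution powers in $\ell_2$. Subspaces of $\mathbb F_2^b$, which we use in Theorem 3(a), play a similar role in Green (2005).

## 6 Conclusions

The weights in non-exchangeable conformal risk control need not be known in advance. One rule competes with all schemes from a polynomial-size library at the optimal price $\log n$, and it keeps the exact guarantee on exchangeable data.

Our results are statistical. We have not optimized the constants, and we do not know how to compute the rules in polynomial time. For time lags specifically, the price on the sampling error lies between $\sqrt{\log n}$ and $\log n$, and we have not determined its exact order. It also remains open whether general libraries allow a constant factor on the gap.

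## A Proof of Lemma 1

Below, $C$ denotes universal constants. We use two elementary facts.

First, for $K$ fixed vectors $a$ and any $x\ge0$, a union bound shows that with probability at least $1-e^{-x^2}$, all of them satisfy
$$|\langle a,\xi\rangle|\le\|a\|_2\sqrt{2\log(2K)+2x^2}.\tag{4}$$

Second, if $\mathbb P(Y>y_0+y_1x)\le e^{-x^2}$ for all $x\ge0$, with $y_1>0$, then
$$\mathbb Ee^Y\le2e^{y_0+y_1^2/2}.\tag{5}$$
Indeed, $T=(Y-y_0)_+/y_1$ satisfies $\mathbb Ee^{T^2/2}\le2$ and $y_1T\le(y_1^2+T^2)/2$.

### A.1 Setting I

Given an index $i$ and maps $\pi_1,\pi_1',\dots,\pi_r,\pi_r'\in\Pi$, define probability vectors
$$\mu_0=\delta_i,\qquad\mu_j=\tfrac12\big(\pi_j\mu_{j-1}+\pi_j'\mu_{j-1}\big),$$
where $\pi\mu$ is the image of $\mu$ under $\pi$. There are at most $N|\Pi|^{2r}$ possible vectors $\mu_r$. Let $X$ be the maximum of $|\langle\mu_r,\xi\rangle|/\|\mu_r\|_2$ over all of them. By (4),
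$$\mathbb P(X>C\ell+\sqrt2x)\le e^{-x^2}.$$

Now fix $\xi$ and a scheme $w$, and draw the $2r$ maps independently from $w$. Write $\mathbb E_w$ for expectation over this draw. Then $\mathbb E_w\mu_r$ is the $i$-th row of $W^r$. Permutations preserve the $\ell_2$ norm, and $\mu_{j-1}W$ is a convex combination of rows of $W$. Therefore
$$\mathbb E_w\|\mu_j\|_2^2=\tfrac12\mathbb E_w\|\mu_{j-1}\|_2^2+\tfrac12\mathbb E_w\|\mu_{j-1}W\|_2^2\le\tfrac12\mathbb E_w\|\mu_{j-1}\|_2^2+\tfrac12\sigma(w)^2.$$
Since $2^{-r}\le1/N\le\sigma(w)^2$, we get $\mathbb E_w\|\mu_r\|_2^2\le2\sigma(w)^2$. Hence
$$|(W^r\xi)_i|=|\mathbb E_w\langle\mu_r,\xi\rangle|\le\sqrt2\,\sigma(w)X.$$
Thus $\|\xi\|_*\le\sqrt2X$, and (5) proves the lemma in Setting I.

### A.2 A covering bound

Let $G$ be an abelian group of order $N$. Norms and convolutions refer to counting measure. Let $\mathcal D$ consist of $0$ and the functions $\pm\operatorname{Re}\chi$, $\pm\operatorname{Im}\chi$, for all characters $\chi$ of $G$. Put $\mathcal A(t)=t\operatorname{conv}\mathcal D$. Let $\mathcal A_k(t)$ be the set of averages of $k$ elements of $t\mathcal D$, so that $|\mathcal A_k(t)|\le(5N)^k$.

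By Fourier inversion, Cauchy–Schwarz and Parseval, real functions $u,v$ satisfy
$$u*v\in\mathcal A(2\|u\|_2\|v\|_2).\tag{6}$$

If $f\in\mathcal A(t)$, averaging $k$ independent draws from its convex representation gives a random $\tilde f\in\mathcal A_k(t)$ with mean $f$. For every $a$,
$$\mathbb E\langle a,\tilde f-f\rangle^2\le t^2\|a\|_1^2/k.\tag{7}$$
By Hoeffding's inequality and a union bound over $G$, some realization satisfies
$$\|\tilde f-f\|_\infty\le t\varepsilon,\qquad\varepsilon=\sqrt{2\log(4N)/k}.\tag{8}$$

Let $\mathcal C_s=\{f\in\mathcal A(s):\|f\|_1\le1\}$.

**Lemma 2.** For $s>0$ and every integer $1\le k\le2N$, there is a set $\mathcal N_k$ with $\log|\mathcal N_k|\le Ck\log^2N$ such that, for every $f\in\mathcal C_s$, the function $f*f$ is within $\ell_2$ distance $C\sqrt{s\log(N)/k}$ of $\mathcal N_k$.

*Proof.* **Step 1: splitting into levels.** Choose $f^\circ\in\mathcal A_k(s)$ with $\|f^\circ-f\|_\infty\le s\varepsilon$. Put $t_i=2^is\varepsilon$ and $J=\lceil\log_2N\rceil$. Since $|f^\circ|\le s\le t_{J+1}$, the sets
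$$E_0=\{|f^\circ|\le t_1\},\qquad E_i=\{t_i<|f^\circ|\le t_{i+1}\}\quad(1\le i\le J)$$
partition $G$. We have $|f|\le3t_i$ on $E_0\cup\dots\cup E_i$. For $i\ge1$, we also have $|f|\ge t_i/2$ on $E_i$. Define
$$f_i=f\mathbf 1_{E_i},\qquad g_i=f_i+2\sum_{j<i}f_j,\qquad p_i=\|f_i\|_1.$$
Then $f*f=\sum_if_i*g_i$ and $\sum_ip_i\le1$.

Fix $i$ and write $t,p,E,g$ for $t_i,p_i,E_i,g_i$. Let $h=f_i*g$ and $H=|f_i|*|g|$. We have
$$\|g\|_1\le2,\qquad\|f_i\|_2^2\le3t,\qquad\|g\|_2^2\le12t.$$
By (6), both $h$ and $H$ belong to $\mathcal A(12t)$. Also, $|h|\le H$ and $\|H\|_1\le2p$.

**Step 2: locating the large values of $H$.** Put $\theta=12t^2/s$, which is at least $12t\varepsilon$. By (8), there is $H^\circ\in\mathcal A_k(12t)$ with $\|H^\circ-H\|_\infty\le\theta$. Let $T=\{H^\circ>2\theta\}$. Then $H>\theta$ on $T$ and $H\le3\theta$ outside $T$, so
$$|T|\le2p/\theta,\qquad\sum_{x\notin T}H(x)^2\le6\theta p.\tag{9}$$

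**Step 3: approximating $h$ on $T$.** Apply (7) at each point of $T$. Some $\tilde h\in\mathcal A_k(12t)$ then satisfies
$$\sum_{x\in T}(\tilde h-h)(x)^2\le144t^2|T|/k\le24ps/k.$$

**Step 4: approximating $h$ outside $T$.** If $i=0$, use the zero function. By (9), the squared error is at most $72s\varepsilon^2$.

If $i\ge1$, draw a fresh $\tilde f\in\mathcal A_k(s)$ with mean $f$, as in (7). Independently, let $\tilde g$ be an average of $k$ i.i.d. elements of $\{0\}\cup\{\pm2\delta_x:x\in G\}$ with mean $g$. This is possible because $\|g\|_1\le2$. Approximate $h$ by $(\tilde f\mathbf 1_E)*\tilde g$. The error is $e_1+e_2$, where
$$e_1=\big((\tilde f-f)\mathbf 1_E\big)*g,\qquad e_2=(\tilde f\mathbf 1_E)*(\tilde g-g).$$

We have $e_1(x)=\langle a_x,\tilde f-f\rangle$ with $a_x(y)=\mathbf 1_E(y)g(x-y)$. Since $|f|\ge t/2$ on $E$, it follows that $\|a_x\|_1\le2H(x)/t$. By (7) and (9),
$$\mathbb E\sum_{x\notin T}e_1(x)^2\le\frac{s^2}k\cdot\frac4{t^2}\cdot6\theta p=\frac{288ps}k.$$

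Next, $|E|\le2p/t\le p/(s\varepsilon)$ and $\varepsilon k\ge1$. Using also $|f|\le s$,
$$\mathbb E\|e_2\|_2^2\le\frac4k\,\mathbb E\|\tilde f\mathbf 1_E\|_2^2\le\frac4k\Big(sp+\frac{|E|s^2}k\Big)\le\frac{8ps}k.$$
The cross term vanishes because $e_2$ has mean zero given $\tilde f$. So some realization has squared error at most $296ps/k$ outside $T$.

**Step 5: summing and counting.** Add the approximations over all levels. By the triangle inequality and Cauchy–Schwarz, the total error is at most
$$\varepsilon\sqrt{72s}+\sum_{i=0}^J\sqrt{320p_is/k}\le C\sqrt{s\log(N)/k}.$$
The approximation is determined by $f^\circ$ and, for each level, at most four functions $H^\circ,\tilde h,\tilde f,\tilde g$. Each ranges over a set of size at most $(5N)^k$ that does not depend on $f$. There are thus at most $(5N)^{k(4J+5)}$ approximations. ∎

### A.3 Setting II

Fix $s$. For $f\in\mathcal C_s$, let $F=f*f$, and note that $\|F\|_2\le\|f\|_1\|f\|_2\le\sqrt s$. For $0\le j\le J$, let $F_j\in\mathcal N_{2^j}$ be the approximation from Lemma 2, and put $F_{-1}=0$.

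The increment $F_j-F_{j-1}$ has $\ell_2$ norm at most $C2^{-j/2}\sqrt{s\log N}$. As $f$ varies, it takes at most $\exp(C2^j\log^2N)$ values. The remainder satisfies
$$\|F-F_J\|_1\le\sqrt N\,\|F-F_J\|_2\le C\sqrt{s\log N}.$$

Apply (4) to the increments at each level and to the coordinate vectors, with $x^2$ replaced by $x^2+\log(J+2)$. With probability at least $1-e^{-x^2}$, we have $\|\xi\|_\infty\le C(\log N+x)$ and
$$|\langle\xi,F_j-F_{j-1}\rangle|\le C\sqrt{s\log N}\,\big(\log N+2^{-j/2}x\big)\quad\text{for all }f\text{ and }j.$$
Summing over $j$ and adding the remainder gives
$$X_s(\xi):=\frac2{\sqrt s}\sup_{f\in\mathcal C_s}|\langle\xi,f*f\rangle|\le C\big(\log^{5/2}N+x\sqrt{\log N}\big).$$
By (5), $\mathbb Ee^{X_s(\xi)}\le e^{C\ell}$.

Regard a scheme $w$ as a function on $G$ and put $u=w/\|w\|_1$. Let $s$ be the power of two in $[2\|u\|_2^2,4\|u\|_2^2)$. Only $O(\log N)$ values of $s$ occur, since $1/N\le\|u\|_2^2\le1$. By (6), $u*u\in\mathcal C_s$. With $\xi^{(i)}=\xi(i-\cdot)$,
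$$|(W^4\xi)_i|=\|w\|_1^4\,|\langle\xi^{(i)},u^{*4}\rangle|\le\|w\|_1^4\|u\|_2\,X_s(\xi^{(i)})\le Q\,\sigma(w)\,X_s(\xi^{(i)}).$$
Each $\xi^{(i)}$ is subgaussian, so
$$\mathbb E\exp(\|\xi\|_*/Q)\le\sum_{i,s}\mathbb Ee^{X_s(\xi^{(i)})}\le e^{C_1\ell}.\qquad∎$$

## B Proof of Theorem 1

We first make Lemma 1 uniform in $\lambda$.

**Lemma 3.** In each of the following cases, $\sup_\lambda\|L^0(\lambda)-R(\lambda)\|_*\le\kappa$ with probability at least $1-n^{-2}$.

1. $|\Lambda|\le n^5$, and $R$ is as in §3.2.
2. The data are independent, and $R$ is as in §3.2.
3. The calibration data are exchangeable, and we instead take $R_i=\bar L$ for all $i\in[N]$.

*Proof.* The rows of $W$ have $\ell_1$ norm at most $M$, so
$$\|W^rx\|_\infty\le M^{r-1}\|Wx\|_\infty\le Q\sigma(w)\|x\|_1.$$
Thus $\|x\|_*\le Q\|x\|_1$. Let $\xi(\lambda)$ be $L^0(\lambda)-R(\lambda)$ with its last coordinate set to zero. This changes the seminorm by at most $Q$. Since $7\log n+1\le8\ell$, by Markov's inequality it suffices to show that
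$$\mathbb E\exp\big(\sup_\lambda\|\xi(\lambda)\|_*/Q\big)\le n^5e^{C_1\ell}.\tag{10}$$

*Case 1.* The coordinates of $\xi(\lambda)$ are martingale differences, each with conditional range at most one. By Hoeffding's lemma, $\xi(\lambda)$ is subgaussian. Summing Lemma 1 over $\Lambda$ gives (10).

*Case 2.* By Jensen's inequality and symmetrization, we may replace $\xi_i$ by $\eta_i(L_i-L_i')$ for $i\le n$. Here $L'$ is an independent copy of $L$ and the $\eta_i$ are independent random signs. Condition on $L$ and $L'$. For each $\lambda$ the resulting vector is subgaussian.

Partition $\Lambda$ into at most $2n+1$ classes according to the value of $\lfloor\sum_{i\le n}(L_i+L_i')(\lambda)\rfloor$. By monotonicity, the vectors in one class differ by at most one in $\ell_1$. Applying Lemma 1 to one representative per class bounds the left side of (10) by $e(2n+1)e^{C_1\ell}$.

*Case 3.* We may condition on the loss curves up to order and regard their order as uniformly random. A uniformly permuted vector is negatively associated (Joag-Dev and Proschan, 1983). Hence, if all $a_i$ have the same sign,
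$$\mathbb Ee^{\langle a,\xi(\lambda)\rangle}\le\prod_i\mathbb Ee^{a_i\xi_i(\lambda)}\le e^{\|a\|_2^2/8}.$$
Splitting a general $a$ by sign and applying Cauchy–Schwarz shows that $\xi(\lambda)$ is subgaussian.

Partition $\Lambda$ into at most $n+1$ classes according to $\lfloor n\bar L(\lambda)\rfloor$. The vectors $\xi(\lambda)$ in one class differ by at most two in $\ell_1$. This bounds the left side of (10) by $e^2(n+1)e^{C_1\ell}$. ∎

**Part (a).** Fix a scheme $w$ and let $v$ be the last row of $W^r$. It is a convex combination of rows of $W$, so $\|v\|_\infty\le\sigma(w)$. Put $\alpha'=\alpha+(\kappa+2)\sigma(w)$ and define
$$\lambda^*(L)=\min\Big\{\lambda:\sum_{j\le N}v_jL_j(\lambda)\le\alpha'\Big\},\qquad F_i(L)=L_i(\lambda^*(L))\in[0,1].$$
For every $i\in[N]$, the constraint in (1) gives
$$\sum_{j\le N}v_j(L^{iN})_j(\hat\lambda)\le\sum_{j\le n}v_jL_j(\hat\lambda)+v_i+v_N\le\alpha'.$$
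Therefore $\lambda^*(L^{iN})\le\hat\lambda$, and by monotonicity $L_N(\hat\lambda)\le F_i(L^{iN})$. Taking expectations and averaging over $i$,
$$\mathbb E[L_N(\hat\lambda)]\le\sum_iv_i\big(\mathbb E[F_i(L)]+d_{Ni}\big)\le\alpha'+\sum_iv_id_{Ni}.$$

The distance between $L$ and a permutation of $L$ is subadditive under composition of permutations. For distinct $i,j,k$ we have $(i\,k)=(j\,k)(i\,j)(j\,k)$. Hence $d_{ik}\le d_{ij}+2d_{jk}$, and this is trivial when two of the indices coincide.

Let $I_0=N,I_1,\dots,I_r$ be a Markov chain with transition matrix $W$. Then
$$\sum_iv_id_{Ni}=\mathbb E[d_{I_0I_r}]\le2\sum_{j=0}^{r-1}\mathbb E[d_{I_jI_{j+1}}]=2r\,\Gamma(w).$$
Taking the infimum over $w$ proves (a).

**Part (b).** Validity follows from $\hat\lambda\ge\lambda_{\rm CRC}(\alpha)$. On the event of Lemma 3, case 3, every scheme satisfies
$$(W^rL^0(\lambda))_N\le\bar L(\lambda)+\kappa\sigma(w)\quad\text{for all }\lambda.$$
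Since $\bar L(\lambda_{\rm CRC}(\alpha))\le\alpha$, the threshold $\lambda_{\rm CRC}(\alpha)$ is then feasible in (1). ∎

## C Proof of Theorem 2

We begin with a deterministic claim. Let $R$ be any array such that $\xi=L^0-R$ satisfies $\sup_\lambda\|\xi(\lambda)\|_*\le\kappa$, and compute $\Delta$ and $\mathcal E$ from this $R$. Then
$$\sup_\lambda|\hat R(\lambda)-R_N(\lambda)|\le\mathcal E.\tag{11}$$

To prove it, we suppress $\lambda$. The identity $I-U_w=\sum_{j<r}W^j(I-W)$ gives
$$|((I-U_w)R)_i|\le rQ\Delta(w)$$
at every index $i$ reachable from $N$ by at most $r$ maps. Since $U_v$ and $U_w$ commute,
$$\begin{aligned}|(U_v(I-U_w)L^0)_N|&\le|(U_v(I-U_w)R)_N|+|((I-U_w)U_v\xi)_N|\\&\le rQ^2\Delta(w)+(1+Q)\kappa\sigma(v).\end{aligned}$$
The last term is at most $q(v)$, so $B(w)\le rQ^2\Delta(w)$.

Commutativity also gives $U_{\hat w}-U_w=U_{\hat w}(I-U_w)-U_w(I-U_{\hat w})$. By the definitions of $B$ and $\hat w$,
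$$|\hat R-(U_wL^0)_N|\le B(w)+q(\hat w)+B(\hat w)+q(w)\le2B(w)+2q(w).$$
Finally, $|(U_wL^0)_N-R_N|\le rQ\Delta(w)+\kappa\sigma(w)$. Adding the last two bounds and minimizing over $w$ proves (11).

**Part (a).** By Lemma 3, (11) holds with probability at least $1-n^{-2}$.

In the second branch of (3), we have $\hat R(\tilde\lambda)\le\alpha$ and $\hat R(\lambda)>\alpha$ for $\lambda<\tilde\lambda$. Both claims follow from (11).

In the first branch, $\sup_\lambda|\bar L-R_N|\le\tau+\mathcal E\le2\mathcal E$. Moreover, $\bar L(\tilde\lambda)\le\alpha$, while $\bar L(\lambda)>\alpha-n^{-2}-1/n$ for $\lambda<\tilde\lambda$. Both claims follow because $\mathcal E\ge5/\sqrt N\ge2/n$.

**Part (b).** Apply (11) with $R_i=\bar L$ for all $i$. Then $\Delta\equiv0$ and $\mathcal E=\tau$. By Lemma 3, case 3, the first branch is taken with probability at least $1-n^{-2}$. Hence
$$\mathbb E[L_N(\tilde\lambda)]\le\mathbb E[L_N(\lambda_{\rm CRC}(\alpha-n^{-2}))]+n^{-2}\le\alpha.\qquad∎$$

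## D Proof of Theorem 3

For $h\in[0,1]$, let $\nu_h$ have density $1-h$ on $[0,\frac12]$ and $1+h$ on $(\frac12,1]$. Suppose the test score has law $\nu_h$ and is independent of the calibration scores. Since $\alpha\le\frac12$, the conditional risk of a rule $\lambda^\circ$ is at least
$$(1+h)\min\{1-\lambda^\circ,\alpha\}=(1+h)(\alpha-Y),\qquad Y=(\lambda^\circ-(1-\alpha))_+.$$

Let $P_0$ be the law of $n$ i.i.d. uniform scores. Let $\bar P$ be a mixture of product laws for the calibration scores such that
$$\mathbb E_{P_0}\big[(d\bar P/dP_0)^2\big]\le2.\tag{12}$$
For an efficient rule, Cauchy–Schwarz gives $\mathbb E_{\bar P}Y\le\sqrt{2/n}$. So some component of the mixture has risk at least
$$\alpha+\alpha h-3/\sqrt n.\tag{13}$$

In parts (a) and (b) we draw a random set $A$ containing the test index. Scores in $A$ have law $\nu_h$, and all others are uniform. If $A'$ is an independent copy of $A$, the left side of (12) equals $\mathbb E(1+h^2)^{|A\cap A'|-1}$.

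**Part (a).** By translation, we may identify the test index with $0\in\mathbb F_2^b$. Let $A$ be a uniformly random subspace of dimension $s=\lfloor b/3\rfloor$. Take $h^2=sb\,2^{-s}/10$, which is at most one for large $b$.

The subspace $A$ contains at most $2^{js}$ linearly independent $j$-tuples. Each lies in $A'$ with probability at most $2^{-j(b-s)}$. Therefore
$$\mathbb P(\dim(A\cap A')\ge j)\le2^{-jb/3}.$$
Since $(2^j-1)/j$ is increasing, $h^2(2^j-1)\le jb/10$ for $1\le j\le s$. The left side of (12) is thus at most
$$1+\sum_{j\ge1}2^{-jb/3}e^{jb/10},$$
which is at most $2$ for large $b$.

The law of the score is constant on each coset of $A$. Hence the uniform scheme on $A$ has zero gap at every index, and $\sigma(w)=2^{-s/2}$. Since $h\asymp\sigma(w)\log n$ and $h\sqrt n\to\infty$, the claim follows from (13).

**Part (b).** Let $p$ be a uniformly random prime in $(\sqrt n,2\sqrt n]$. For large $n$ there are at least $n^{1/3}$ such primes. Take
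$$A=\{i\in[N]:p\mid N-i\},\qquad h^2=\frac{\log n}{3\sqrt n}.$$
We have $|A|-1\le\sqrt n$, and the sets for distinct primes meet only at $N$. The left side of (12) is therefore at most $1+n^{-1/3}e^{h^2\sqrt n}=2$.

Let $w$ be uniform on the multiples of $p$ up to $m$. Its gap vanishes at every $i>m$, so $\Gamma(w)=\Delta(w)=0$. Also $\sigma(w)\asymp n^{-1/4}$, and the claim follows from (13).

**Part (c).** Put each calibration index in $A$ independently with probability $\frac12$. Scores in $A$, and the test score, have law $\nu_1$. The other scores are uniform on $[0,\frac12]$. The mixture law of the calibration scores is exactly $P_0$.

Now condition on the event that $A$ contains at least $m/4$ of the last $m$ calibration indices. This event has probability at least $\frac12$, so the conditioned mixture has density at most $2$ and satisfies (12). The uniform scheme on the corresponding lags has $\gamma_N(w)=0$ and $\sigma(w)\le2/\sqrt m$. Apply (13) with $h=1$.

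**Part (d).** Let $p=\lfloor\sqrt n\rfloor$. Take independent calibration scores that are uniform on $[0,\frac12]$ at lags divisible by $p$, and uniform on $(\frac12,1]$ at all other lags. Suppose that a rule $\lambda^\circ$ satisfies both conclusions.

First let the test score be uniform on $[0,\frac12]$. The uniform scheme on the multiples of $p$ up to $m$ has $\Delta=0$, so $\mathcal E=\tilde O(n^{-1/4})$. Since $R_N(\frac12)=0<\alpha-3\mathcal E$ for large $n$, the conclusion of Theorem 2(a) forces
$$\mathbb P(\lambda^\circ\le\tfrac12)\ge1-n^{-2}.$$

Now let the test score be uniform on $(\frac12,1]$. The law of $\lambda^\circ$ is unchanged, so the risk is at least $1-n^{-2}$. But the uniform scheme on the first $\lfloor(p-1)/4\rfloor$ lags has $\Gamma=0$. The conclusion of Theorem 1(a) then bounds the risk by $\alpha+\tilde O(n^{-1/4})$, which is a contradiction for large $n$. ∎
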